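# One Potential Suffices: A Short Proof of Dynamic Regret for Online Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic mirror descent on a truncated simplex is a standard way to learn weights that drift over time. Roy, Capponi and Goyal use it in their PREFER framework and bound its dynamic regret for arbitrary nonincreasing learning rates. However, the proof rests on a chain of results: Pinsker's inequality, the three-point identity, two estimates on the Kullback–Leibler (KL) divergence, and a weighted summation by parts. We give a self-contained proof that needs none of them. It bounds the optimal value of each update from both sides, and then telescopes one nonnegative potential that accounts for both the drift and the changing learning rate. The proof gives every assertion of the theorem under the original hypotheses, with two smaller constants.

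## 1 Introduction

Systems that learn from feedback often describe a user's interests by a probability vector. When those interests change, the learner is judged by its *dynamic regret*, the excess loss relative to a moving comparator. The main theorem of Roy, Capponi and Goyal [9, Theorem 1] bounds this quantity for entropic online mirror descent (OMD) with a floor on every weight.

However, the usual proof carries more than the statement needs. It follows the KL divergence from the comparator to the learner. That divergence must be corrected whenever the comparator moves, and again whenever the learning rate drops, and each correction needs its own estimate. This suggests a question: *is there a quantity that telescopes with no corrections?*

We show that there is: the comparator's average of the learner's log-weights, measured above the floor, plus a multiple of the distance the comparator has travelled. We make three contributions. First, we observe that the feedback gradients are bounded in Euclidean norm, so the only curvature estimate required is $1/v\ge1$ for $0<v\le1$. Second, we show that the nonnegativity of our potential is enough to handle decreasing learning rates. Third, we recover the whole theorem with the drift coefficient more than halved and the truncation term halved. Appendix A contains the complete proof, which uses only calculus.

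## 2 Related Work

Multiplicative updates on the simplex include the exponentiated gradient method of Kivinen and Warmuth [8], and Beck and Teboulle [2] analyze them as entropic mirror descent. Herbster and Warmuth [7] introduce projection onto the truncated simplex in order to track a moving comparator. Zinkevich [11] proves path-length bounds for gradient descent. Hall and Willett [6] extend these to mirror descent with nonincreasing learning rates, and György and Szepesvári [5] give a unifying framework. Campolongo and Orabona [3, Lemma 5.1] present a compact form of the argument and also treat the truncated simplex. Recent applications include constrained bandits [10] and preference learning [9]. *These tracking analyses follow a divergence between comparator and learner, which our proof never forms.*

The closest work is that of Cesa-Bianchi, Gaillard, Lugosi and Stoltz [4]. They already bound the regret of a round by a comparator average of log-weight increments, and they charge drift in total variation. We take both ideas from them, including the factor $\frac12$ in the drift term. They obtain the one-round bound from Hoeffding's lemma, applied to the weights before projection. *Their theorem for the projected update has a constant learning rate and a uniform start, and their theorem for varying rates concerns a different update* [4, Theorems 1 and 4].

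Our other tools are also familiar. First-order optimality and completing a square are standard in mirror descent [2]. Amortized potential arguments are surveyed by Bansal and Gupta [1]. Mixing the comparator with the uniform vector is a standard device, which we use exactly as in [9]. *What we add is the choice of potential and the observation that Euclidean curvature suffices for this theorem.*

## 3 Problem Setup

We follow [9], fix one user, and drop the user index. Logarithms and quotients of vectors are taken coordinatewise.

*Preferences and their drift.* Let $\Delta$ be the probability simplex in $\mathbb R^K$. The user's preferences are arbitrary vectors $\mathbf w_1,\dots,\mathbf w_T\in\Delta$, with path variation
$$V_T=\sum_{t=2}^T\|\mathbf w_t-\mathbf w_{t-1}\|_1 .$$

*Feedback and surrogate loss.* Round $t$ produces an evidence profile $\mathbf z_t\in\Delta$ and a centered feedback value $\widetilde f_t\in\mathbb R$. The loss of a vector $\mathbf v$ is $\langle\mathbf g_t,\mathbf v\rangle$, where $\mathbf g_t=-\widetilde f_t\mathbf z_t$. All statements concern the realized sequence, so the feedback may depend on the learner in any way.

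*Learner and regret.* For $0<\delta<1/K$, let
$$\Delta_\delta=\{\mathbf v\in\Delta: v_k\ge\delta\text{ for all }k\},\qquad B_\delta=\log(1/\delta).$$
We write $\mathbf x_t$ for the learner's estimate, which [9] denotes by $\widehat{\mathbf w}_{u,t}$. It is updated by
$$\mathbf x_{t+1}=\arg\min_{\mathbf v\in\Delta_\delta}\big\{\eta_t\langle\mathbf g_t,\mathbf v\rangle+\langle\mathbf v,\log(\mathbf v/\mathbf x_t)\rangle\big\}. \tag{1}$$
The dynamic surrogate regret is $R_T=\sum_{t=1}^T\langle\mathbf g_t,\mathbf x_t-\mathbf w_t\rangle$.

## 4 The Log-Weight Potential: Our Analysis

We measure each weight by its logarithmic height above the floor, $\log(x_{t,k}/\delta)$, which lies in $[0,B_\delta]$. Up to a second-order term, regret in a round forces the comparator's average height to rise. That average cannot exceed $B_\delta$, and the comparator can lower it only by moving. This leads to the following bound.

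**Theorem 1.** *Let $0<\delta<1/K$ and $\mathbf x_1\in\Delta_\delta$. Assume that $\mathbf z_t\in\Delta$ and $|\widetilde f_t|\le c$ for all $t$, and that $\eta_1\ge\dots\ge\eta_T>0$. Then for all $\mathbf w_1,\dots,\mathbf w_T\in\Delta$, the update (1) gives*
$$R_T\le\frac{B_\delta+\frac12B_\delta(1-K\delta)V_T}{\eta_T}+\frac{c^2}{2}\sum_{t=1}^T\eta_t+cK\delta T. \tag{2}$$
*For the schedule $\eta_t=\eta_0/\sqrt{1+c_\eta t}$ with $\eta_0,c_\eta>0$,*
$$R_T\le\sqrt{1+c_\eta T}\left(\frac{B_\delta+\frac12B_\delta(1-K\delta)V_T}{\eta_0}+\frac{c^2\eta_0}{c_\eta}\right)+cK\delta T. \tag{3}$$
*When every $\mathbf w_t$ lies in $\Delta_\delta$, both bounds also hold with $V_T$ in place of $(1-K\delta)V_T$ and with the term $cK\delta T$ deleted.*

Theorem 1 of [9] is this statement with $L_\delta=1+B_\delta$ in place of $\frac12B_\delta$ and $2cK\delta T$ in place of $cK\delta T$. It therefore follows, together with its corollary for stationary preferences.

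The proof in Appendix A has one lemma, which turns the regret of a round into a rise in average height. Adding the comparator's accumulated path length to that average gives the potential $\Psi_t$. Regret *raises* this potential, whereas it *lowers* the usual divergence. As a result, each decrease of the learning rate contributes a term of favorable sign, which can be dropped.

## 5 Comparison with Alternative Proofs

Table 1 lists what each argument uses once its citations are unfolded.

**Table 1.** Ingredients of the three arguments.

| Step | Divergence proof [6, 9] | Log-weight proof [4] | This paper |
|---|---|---|---|
| Curvature | Pinsker's inequality | Hoeffding's lemma | $1/v\ge1$ |
| Constraint | Optimality and the three-point identity | Intermediate weights, then a projection step | Optimality alone |
| Drift | Lipschitz estimate for KL | Range of the log-weights | Range of the log-weights |
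| Decreasing rates | KL diameter estimate and summation by parts | Not treated for this update | $\Psi_t\ge0$ |

The compact argument of [3, Lemma 5.1] still needs the last three entries of the divergence column, and it leaves a stability term to be estimated separately. Relative to [4], we remove Hoeffding's lemma, the normalizing constant and the intermediate weights, while covering every nonincreasing schedule and every starting point in $\Delta_\delta$.

## 6 Conclusion

The dynamic-regret theorem of [9] follows from a Taylor bound, first-order optimality and one telescoping sum. The divergence appears only as part of the update's objective, and no formula for the minimizer is needed.

## Appendix A: Regret Analysis

Assume the hypotheses of Theorem 1, and put $\mathbf h_t=\log(\mathbf x_t/\delta)\in[0,B_\delta]^K$.

**Lemma 2 (Regret raises the average height).** *For every round $t$ and every $\mathbf q\in\Delta_\delta$,*
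$$\eta_t\langle\mathbf g_t,\mathbf x_t-\mathbf q\rangle\le\langle\mathbf q,\mathbf h_{t+1}-\mathbf h_t\rangle+\tfrac12\eta_t^2c^2 .$$

*Proof.* Write $\mathbf x=\mathbf x_t$, $\mathbf y=\mathbf x_{t+1}$ and $\mathbf a=\eta_t\mathbf g_t$. Since $\mathbf z_t\in\Delta$, we have $\|\mathbf a\|_2\le\|\mathbf a\|_1\le\eta_tc$. By (1), $\mathbf y$ minimizes
$$F(\mathbf v)=\langle\mathbf a,\mathbf v-\mathbf x\rangle+\langle\mathbf v,\log(\mathbf v/\mathbf x)\rangle$$
over the convex set $\Delta_\delta$. On this set $F$ has gradient $\mathbf a+\log(\mathbf v/\mathbf x)+\mathbf 1$ and Hessian $\operatorname{diag}(1/v_k)\succeq I$. The all-ones vector $\mathbf 1$ is orthogonal to differences of points of $\Delta$, so it drops out below.

Taylor's theorem at $\mathbf x$, where $F(\mathbf x)=0$, gives
$$F(\mathbf y)\ge\langle\mathbf a,\mathbf y-\mathbf x\rangle+\tfrac12\|\mathbf y-\mathbf x\|_2^2\ge-\tfrac12\|\mathbf a\|_2^2\ge-\tfrac12\eta_t^2c^2 .$$
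At the minimizer $\mathbf y$, the derivative of $F$ towards $\mathbf q$ is nonnegative, so
$$F(\mathbf y)\le F(\mathbf y)+\langle\mathbf a+\log(\mathbf y/\mathbf x),\mathbf q-\mathbf y\rangle=\langle\mathbf a,\mathbf q-\mathbf x\rangle+\langle\mathbf q,\log(\mathbf y/\mathbf x)\rangle .$$
Combine the two bounds and use $\log(\mathbf y/\mathbf x)=\mathbf h_{t+1}-\mathbf h_t$. ∎

**Proof of Theorem 1.** Take any $\mathbf q_1,\dots,\mathbf q_T\in\Delta_\delta$ and set $\mathbf q_0=\mathbf q_1$. For $0\le t\le T$, define
$$P_t=\sum_{s=1}^t\|\mathbf q_s-\mathbf q_{s-1}\|_1,\qquad \Psi_t=\langle\mathbf q_t,\mathbf h_{t+1}\rangle+\tfrac12B_\delta P_t\ \ge0 .$$
The coordinates of $\mathbf q_{t-1}-\mathbf q_t$ sum to zero, so the positive ones sum to half its $\ell_1$ norm. Hence $\langle\mathbf q_{t-1}-\mathbf q_t,\mathbf h_t\rangle\le\frac12B_\delta(P_t-P_{t-1})$, which rearranges to $\langle\mathbf q_t,\mathbf h_{t+1}-\mathbf h_t\rangle\le\Psi_t-\Psi_{t-1}$. Lemma 2 now gives
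$$\langle\mathbf g_t,\mathbf x_t-\mathbf q_t\rangle-\frac{c^2}{2}\eta_t\le\frac{\Psi_t-\Psi_{t-1}}{\eta_t}.$$
Since $\Psi_{t-1}\ge0$ and the rates are nonincreasing, the right side is at most $\Psi_1/\eta_1$ for $t=1$, and at most $\Psi_t/\eta_t-\Psi_{t-1}/\eta_{t-1}$ for $t\ge2$. Summing over $t$,
$$\sum_{t=1}^T\langle\mathbf g_t,\mathbf x_t-\mathbf q_t\rangle-\frac{c^2}{2}\sum_{t=1}^T\eta_t\le\frac{\Psi_T}{\eta_T}\le\frac{B_\delta+\frac12B_\delta P_T}{\eta_T}. \tag{4}$$

If every $\mathbf w_t$ lies in $\Delta_\delta$, take $\mathbf q_t=\mathbf w_t$. Then $P_T=V_T$, and (4) is the claimed variant of (2).

In general, take $\mathbf q_t=(1-K\delta)\mathbf w_t+\delta\mathbf 1\in\Delta_\delta$. Then $P_T=(1-K\delta)V_T$, and
$$\langle\mathbf g_t,\mathbf q_t-\mathbf w_t\rangle=K\delta\,\widetilde f_t\,\big(\langle\mathbf z_t,\mathbf w_t\rangle-1/K\big)\le cK\delta ,$$
because $\langle\mathbf z_t,\mathbf w_t\rangle$ and $1/K$ both lie in $[0,1]$. Adding these $T$ inequalities to (4) proves (2).

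For the stated schedule, $1/\eta_T=\sqrt{1+c_\eta T}/\eta_0$ and
$$\sum_{t=1}^T\eta_t\le\int_0^T\frac{\eta_0\,ds}{\sqrt{1+c_\eta s}}\le\frac{2\eta_0}{c_\eta}\sqrt{1+c_\eta T}.$$
Substituting gives (3) and its variant. ∎

*Scope of the argument.* Lemma 2 uses $\|\mathbf g_t\|_2\le c$, which follows from the hypothesis $\mathbf z_t\in\Delta$ of [9]. For more general losses with only $\|\mathbf g_t\|_\infty\le c$, our Taylor step would lose a factor $K$ in the second-order term, and one should use Pinsker's inequality or Hoeffding's lemma in its place. The potential argument would be unchanged.
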